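# A Short Proof of the Approximation Theorem for Resistive Networks with Monotone Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear resistive networks compute by settling into a steady state, and their usefulness for machine learning depends on which functions they can represent. Van Waarde, Scellier and Nguyen recently proved that networks of strictly monotone resistors approximate every monotone, shift-equivariant function uniformly on compact sets. Their proof reduces the problem to one output, smooths a min-max formula, and shows that two layers of diodes decouple as a scaling parameter tends to infinity. We prove the full theorem without these three steps. In our circuit, Kirchhoff's current law at each hidden or output node says that certain positive numbers have a known sum. The largest of them lies between their average and their sum, and the resulting bounds give the approximation error directly. All circuit parameters are explicit, and one hidden layer serves all outputs.

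## I. Introduction

Resistive networks are studied as analog hardware for machine learning because they can be trained from local measurements [2, 3]. An input is applied by fixing the potentials of some nodes, and the output is read from the potentials of others. This raises a basic question: *which functions can such a circuit approximate?*

The answer depends on the components. Scellier and Mishra [4] obtained all continuous functions using resistors, ideal diodes, voltage sources and amplifiers. For networks built only from strictly monotone one-port resistors, van Waarde, Scellier and Nguyen [1] showed that the input-output map is monotone and commutes with the addition of constants. Their approximation theorem [1, Thm. 20] states that there is no further restriction. It is the subject of this paper.

The difficulty in proving it is *loading*: the output branches draw current from the hidden nodes, so the layers cannot be solved one after the other. The proof in [1], which is the only one we know of, has four parts:

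1. a reduction to a single output [1, Lem. 21];
2. an approximation by a finite min-max function [1, Lem. 22];
3. error and nonexpansiveness estimates for smooth versions of min and max [1, Lem. 23];
4. an energy comparison and a compactness argument, which show that loading disappears uniformly as the first layer is scaled to infinity.

Weak coupling between layers is also used in [4] and, for thermodynamic networks, in [5].

Our contribution is the observation that loading need only be *bounded*, and that the current law at the outputs supplies a bound independent of the input. We choose the saturation currents of the input diodes to absorb this bound. Parts 1, 3 and 4 are then replaced by a few lines of arithmetic (Lemma 2). Of part 2 there remain two inequalities, which we prove directly for the steady state.

Several ingredients come from earlier work. The two-layer arrangement of biased exponential diodes is that of [1]. For one output, our circuit is theirs with different biases and an explicit value of the scaling parameter. The use of diodes to generate piecewise-linear functions is classical; see, e.g., [6]. The design is guided by the formula

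$$
f_k(x)=\min_{a}\Big(f_k(a)+\max_i\,(x_i-a_i)\Big)
$$

of Rubinov and Singer [7, Thm. 5.3], and our last two inequalities adapt the proof of its finite version in [8, Prop. 4.4] and [1, Lem. 22]. None of these results is assumed below.

Section II describes the circuit model. Section III states and proves the theorem, and Section IV concludes. Two appendices, which the proof does not use, give short derivations by standard methods of the converse statement (Appendix A) and of the learning guarantees that form the other part of [1] (Appendix B).

## II. Modeling of monotone resistive circuits

We use the model of [1]. A *circuit* is a finite connected graph whose nodes are divided into $n\ge1$ input nodes, $m\ge1$ output nodes, and any number of hidden nodes. Each branch $e$ has a positive end $e^+$ and a negative end $e^-$. Node potentials $p$ produce the voltages $v_e=p_{e^+}-p_{e^-}$. We write this as $v=D^\top p$, where $D$ is the incidence matrix.

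Branch $e$ carries the current $G_e'(v_e)$, where $G_e:\mathbb R\to\mathbb R$ is its co-content function [9]. Every $G_e$ must be *admissible*: twice continuously differentiable, coercive, and such that $G_e''>0$ everywhere. Let $G(v):=\sum_e G_e(v_e)$.

Fix the input potentials at $x\in\mathbb R^n$. A *steady state* consists of hidden potentials $z$ and output potentials $y$ that satisfy Kirchhoff's current law,

$$
\big(D\,\nabla G(D^\top p)\big)_j=0\quad\text{for every hidden or output node } j, \tag{1}
$$

where $p=(x,z,y)$.

There is exactly one steady state. Indeed, the graph is connected and has an input node, so the affine map $(z,y)\mapsto D^\top p$ is injective. Hence $(z,y)\mapsto G(D^\top p)$ is coercive and strictly convex. Its minimizer is therefore its only critical point, and the critical points are the solutions of (1).

The *input-output map* of the circuit is $F(x):=y$. We denote by $\mathcal F_{n,m}$ the set of input-output maps of all circuits with $n$ inputs and $m$ outputs.

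## III. Computational expressivity

We write $x\preceq x'$ for entrywise inequality, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm. The following is [1, Thm. 20].

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R^m$ satisfy*

$$
f(x+\alpha\mathbf 1)=f(x)+\alpha\mathbf 1,\qquad x\preceq x'\implies f(x)\preceq f(x') \tag{2}
$$

*for all $x,x'\in\mathbb R^n$ and $\alpha\in\mathbb R$. Then, for every compact $\mathcal C\subseteq\mathbb R^n$ and every $\epsilon>0$, there is an $F\in\mathcal F_{n,m}$ with $\|f(x)-F(x)\|\le\epsilon$ for all $x\in\mathcal C$.*

The statement in [1] also assumes that $f$ is continuous, which follows from (2). We build the circuit in Section III.1, bound its steady state in Section III.2, and compare its output with $f$ in Section III.3.

### III.1. Construction of the circuit

We may assume that $\mathcal C$ is nonempty. Put $\delta:=\epsilon/(3\sqrt m)$, and choose a finite set $\mathcal A\subseteq\mathcal C$ such that every $x\in\mathcal C$ satisfies $\|x-a\|_\infty\le\delta$ for some $a\in\mathcal A$. Define

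$$
q:=|\mathcal A|,\qquad K:=nmq+m,\qquad \lambda:=\frac{\ln K}{\delta}>0 .
$$

Take one hidden node for each $a\in\mathcal A$, and join it to every input node $i$ and every output node $k$ as follows.

| Branch | Voltage $v$ | Co-content |
|---|---|---|
| input $i$, hidden $a$ | $x_i-z_a$ | $\lambda^{-1}e^{\lambda(v-a_i)}-mq\,v$ |
| output $k$, hidden $a$ | $y_k-z_a$ | $\lambda^{-1}e^{\lambda(v-f_k(a))}-v$ |

The graph is connected. Each co-content has the form $\lambda^{-1}e^{\lambda(v-\beta)}-sv$ with $s>0$. Such a function is smooth, has a positive second derivative, and tends to $+\infty$ as $v\to\pm\infty$, so it is admissible. The circuit thus defines a map $F\in\mathcal F_{n,m}$. Physically, each branch is a Shockley diode with saturation current $s$ and a voltage offset.

### III.2. Bounds from Kirchhoff's current law

Let $(z,y)$ be the steady state for an input $x$, and abbreviate

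$$
u_{ia}:=x_i-z_a-a_i,\qquad w_{ka}:=y_k-z_a-f_k(a).
$$

The branch currents are $e^{\lambda u_{ia}}-mq$ and $e^{\lambda w_{ka}}-1$. Every branch has its negative end at a hidden node, so (1) reads

$$
\sum_{a\in\mathcal A}e^{\lambda w_{ka}}=q\qquad\text{at each output node }k, \tag{3}
$$

$$
\sum_{i=1}^n e^{\lambda u_{ia}}+\sum_{k=1}^m e^{\lambda w_{ka}}=K\qquad\text{at each hidden node }a. \tag{4}
$$

The next lemma contains all that we need from these equations.

**Lemma 2.** *The following statements hold.*

*i) All $u_{ia}$ and all $w_{ka}$ are at most $\delta$.*

*ii) For every $k$ there is an $a$ with $w_{ka}\ge0$.*

*iii) For every $a$ there is an $i$ with $u_{ia}\ge0$.*

*Proof.* The terms in (4) are positive, so each is at most $K=e^{\lambda\delta}$. This gives i). The $q$ terms in (3) have average $1$, which gives ii). Each of those terms is also at most $q$, so (4) yields

$$
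\sum_{i=1}^n e^{\lambda u_{ia}}\ \ge\ K-mq\ =\ (n-1)mq+m\ \ge\ n .
$$

One of these $n$ terms is therefore at least $1$, which gives iii). ∎

### III.3. Proof of Theorem 1

*Proof of Theorem 1.* Let $x\in\mathcal C$, let $(z,y)$ be its steady state, and fix an output $k$. We refer to the three parts of Lemma 2.

By ii), there is an $a$ with $f_k(a)+z_a\le y_k$. By i), we have $x\preceq a+(z_a+\delta)\mathbf 1$. Hence (2) gives

$$
f_k(x)\ \le\ f_k(a)+z_a+\delta\ \le\ y_k+\delta .
$$

For the opposite bound, take $b\in\mathcal A$ with $\|x-b\|_\infty\le\delta$. By iii), there is an $i$ with $z_b\le x_i-b_i\le\delta$. Since $b\preceq x+\delta\mathbf 1$, (2) gives $f_k(b)\le f_k(x)+\delta$. Using $w_{kb}\le\delta$ from i), we obtain

$$
y_k\ \le\ f_k(b)+z_b+\delta\ \le\ f_k(x)+3\delta .
$$

Thus $|F_k(x)-f_k(x)|\le3\delta$ for every $k$, and $\|F(x)-f(x)\|\le3\delta\sqrt m=\epsilon$. ∎

**Remark 3.** The proof uses no algebraic identity of the exponential. In the branch currents, $e^{\lambda t}$ can be replaced by any continuously differentiable $\rho:\mathbb R\to(0,\infty)$ with $\rho'>0$, $\rho(0)=1$ and $\rho(\delta)\ge K$. Since $1\le mq<K$, the increasing functions $\rho-1$ and $\rho-mq$ change sign, so their antiderivatives are admissible. The proofs of Lemma 2 and Theorem 1 are unchanged.

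## IV. Conclusions and discussion

We have derived the approximation theorem of [1] from the two current balances (3) and (4). The argument neither solves for the steady state nor takes a limit, and it uses compactness only to choose the finite set $\mathcal A$.

The resulting circuit is fully specified. It has $q$ hidden nodes shared by all outputs, $(n+m)q$ branches, a common exponent $\lambda=\delta^{-1}\ln(nmq+m)$, and the two saturation currents $1$ and $mq$. The graph and the input branches do not depend on $f$. The target function enters only through its sampled values $f_k(a)$, which serve as offsets on the output branches.

As in [1], the number of hidden nodes is that of a net of $\mathcal C$, and so it can grow exponentially with $n$. It would be interesting to know which classes of functions admit much smaller circuits when more layers are allowed.

## Appendix A: Necessity of the two constraints

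The converse of Theorem 1 is [1, Lem. 18]. It follows from the usual test-function proof of a comparison principle.

**Lemma 4.** *Every $F\in\mathcal F_{n,m}$ satisfies (2).*

*Proof.* A common shift of all potentials preserves (1), which gives the first property.

Let $p,p'$ be the steady-state potentials for inputs $x\preceq x'$, with voltages $v,v'$. The entrywise positive part $r:=\max(p-p',0)$ vanishes at the inputs, so (1) implies

$$
\sum_e\big(G_e'(v_e)-G_e'(v_e')\big)\,(r_{e^+}-r_{e^-})=0 .
$$

If $r_{e^+}-r_{e^-}$ is nonzero, then $v_e-v'_e$ is nonzero and has the same sign, so the term of $e$ is positive. All other terms vanish. Hence $r_{e^+}=r_{e^-}$ for every $e$. By connectedness $r=0$, that is, $p\preceq p'$. ∎

## Appendix B: Convergence of target-clamped contrastive learning

The two convergence theorems [1, Thms. 15 and 17] can be proved together by a standard descent and quasi-Fejér argument; see, e.g., [10].

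Give branch $e$ the co-content $\theta_eG_e$, with $G_e$ admissible and $\theta_e>0$, and fix data $(x^d,y^d)$. Let $v^*(\theta)$ be the steady-state voltages for the input $x^d$. Let $v^c(\theta)$ be those obtained when the outputs are also held at $y^d$. With $g(v):=(G_e(v_e))_e$, the contrastive function is

$$
Q(\theta):=\theta^\top\big(g(v^c(\theta))-g(v^*(\theta))\big).
$$

The free state is the unique minimizer of the total co-content. Hence $Q\ge0$, with equality exactly when $\theta$ *interpolates*, meaning that the free output is $y^d$.

In both states, the Hessian of the co-content in the unclamped potentials is positive definite. By the implicit function theorem, $v^*$ and $v^c$ are continuously differentiable on the open positive orthant. Their derivatives drop out of $\nabla Q$ by the current law, so

$$
\nabla Q(\theta)=g(v^c(\theta))-g(v^*(\theta)),\qquad Q(\theta)=\theta^\top\nabla Q(\theta). \tag{B1}
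$$

In particular, $Q$ is twice continuously differentiable. Without hidden nodes, $v^c$ is constant and $\theta^\top g(v^*(\theta))$ is a minimum of linear functions of $\theta$, so $Q$ is convex. These observations are from [1].

Let $\Theta$ be a nonempty compact convex subset of the open positive orthant, with Euclidean projection $P_\Theta$, and put $L:=\max_\Theta\|\nabla^2Q\|$.

**Theorem 5.** *Let $\theta^0\in\Theta$ and $\theta^{t+1}=P_\Theta(\theta^t-\gamma\nabla Q(\theta^t))$, where $\gamma>0$ and $\gamma L<2$.*

*i) The values $Q(\theta^t)$ converge. The iterates have a limit point, and every limit point $\theta^*$ satisfies $\nabla Q(\theta^*)^\top(\theta-\theta^*)\ge0$ for all $\theta\in\Theta$. If $\theta^*$ is interior to $\Theta$, then $Q(\theta^*)=0$ and $\theta^*$ interpolates.*

*ii) Without hidden nodes, the iterates converge to a minimizer of $Q$ on $\Theta$. This minimizer interpolates if some point of $\Theta$ does.*

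*Proof.* Put $d^t:=\theta^{t+1}-\theta^t$. The optimality condition of the projection and Taylor's theorem give, for all $\theta\in\Theta$,

$$
\gamma\nabla Q(\theta^t)^\top(\theta^{t+1}-\theta)\le (d^t)^\top(\theta-\theta^{t+1}), \tag{B2}
$$

$$
Q(\theta^{t+1})\le Q(\theta^t)+\nabla Q(\theta^t)^\top d^t+\tfrac L2\|d^t\|^2. \tag{B3}
$$

Taking $\theta=\theta^t$ shows that step $t$ lowers $Q$ by at least $(1/\gamma-L/2)\|d^t\|^2$. Since $Q\ge0$, the values $Q(\theta^t)$ converge and $\sum_t\|d^t\|^2<\infty$. A limit point $\theta^*$ exists by compactness. Passing to the limit in (B2) along a subsequence converging to $\theta^*$ gives the inequality in i). At an interior point this forces $\nabla Q(\theta^*)=0$, so $Q(\theta^*)=0$ by (B1).

For ii), $Q$ is convex, so the stationary point $\theta^*$ minimizes $Q$ on $\Theta$. Also, $Q(\theta^t)-Q(\theta^*)\le\nabla Q(\theta^t)^\top(\theta^t-\theta^*)$. Adding (B3) and applying (B2), we get

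$$
\begin{aligned}
0\le2\gamma\big(Q(\theta^{t+1})-Q(\theta^*)\big)
&\le 2(d^t)^\top(\theta^*-\theta^{t+1})+\gamma L\|d^t\|^2\\
&=\|\theta^t-\theta^*\|^2-\|\theta^{t+1}-\theta^*\|^2+(\gamma L-1)\|d^t\|^2 .
\end{aligned}
$$

As $\gamma L-1<1$, it follows that for all $t\ge s$,

$$
\|\theta^t-\theta^*\|^2\le\|\theta^s-\theta^*\|^2+\sum_{\tau\ge s}\|d^\tau\|^2 .
$$

The right-hand side tends to zero as $s$ runs through the subsequence, so $\theta^t\to\theta^*$. Finally, if some point of $\Theta$ interpolates, then $Q(\theta^*)=\min_\Theta Q=0$, and $\theta^*$ interpolates as well. ∎
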